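\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}

\newcommand{\TT}{\mathcal{T}}
\newcommand{\TF}{\widetilde{T}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Simpler Proofs of the Worst-Case Bounds for Top Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dudek and Gawrychowski [CPM 2018] proved two bounds on top tree compression of trees with $n$ nodes and $\sigma\ge2$ available labels.
The construction of Bille et al.\ [ICALP 2013] can produce a top DAG of size $\Omega(\frac{n}{\log_\sigma n}\log\log_\sigma n)$, but the size is always $O(\frac{n}{\log_\sigma n})$ if iteration $t$ merges only clusters of size at most $(10/9)^t$.
We give simpler, self-contained proofs of both bounds, for the same two algorithms.
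The first comes from counting distinct subtrees of a binary tree whose branches end in paths.
The second comes from one count of edges, made after an iteration, and does not need the charging argument of Bille et al.
\end{abstract}

\section{Introduction}

Top tree compression, due to Bille et al.~\cite{BGLW}, assembles a labeled tree from its edges by merging adjacent \emph{clusters}, in $O(\log n)$ iterations.
The merges are recorded in a binary tree, the top tree, and storing each of its distinct subtrees once gives the top DAG.
For $n$ nodes and an alphabet of size $\sigma\ge2$, a counting argument shows that size $\Omega(n/\log_\sigma n)$ is sometimes unavoidable.
Bille et al.\ bounded the output of their algorithm by $O(n/\log_\sigma^{0.19}n)$, and H\"ubschle-Schneider and Raman~\cite{HR} brought this down to $O(\frac{n}{\log_\sigma n}\log\log_\sigma n)$.
Lohrey et al.~\cite{LRS} reached $O(n/\log_\sigma n)$ with a different, two-phase algorithm, and asked whether the original one does so too.
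Dudek and Gawrychowski~\cite{DG} showed that it does not.

\begin{theorem}[\cite{DG}]\label{thm:lower}
For every $\sigma\ge2$ there are trees with arbitrarily many nodes $n$, labeled from an alphabet of size $\sigma$, on which the algorithm of Bille et al.\ produces a top DAG of size $\Omega(\frac{n}{\log_\sigma n}\log\log_\sigma n)$.
\end{theorem}

They also showed that the extra factor disappears if iteration $t$ refuses to merge clusters larger than $(10/9)^t$ (Theorem~\ref{thm:upper} below).
We reprove both results, with constants independent of $\sigma$.

The lower bound in~\cite{DG} arranges paths and ternary trees into gadgets, joins the gadgets at a common root, and follows the algorithm through two stages: the gadgets become stars, and then the stars are halved.
We keep the idea behind it, which is to write distinct words on long paths and put them next to small trees that take equally long to contract.
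The gadgets and stages are replaced by one recursively defined class of binary trees, which two iterations map to itself.
Every subtree used in the recursive definition is then a cluster, so it only remains to count distinct subtrees of the input.

The upper bound in~\cite{DG} starts from the three-case charging argument of~\cite[Lemma~1]{BGLW}, which it cites, and continues with an induction that has two further cases.
We avoid both by looking at the tree \emph{after} an iteration.
There, of any two edges that could be merged, one has just been created or has just been refused a merge.
This forces an eighth of all edges to be of these two kinds, and gives a linear recurrence.
The count of edges is the marking argument of Lohrey et al.~\cite{LRS}, whose algorithm builds on Ganardi et al.~\cite{GHJLN}.
They use it once, when no two small clusters can be merged any more. Our observation is that, with different marks, it applies after every iteration of the slowed algorithm.
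All it needs is that the proposed merges form a maximal set of disjoint pairs, a condition familiar from dynamic trees (see Werneck~\cite{W}).

Section~\ref{se:prelim} recalls the algorithm of Bille et al. Section~\ref{se:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{se:upper} analyzes the slowed algorithm.

\section{Preliminaries}\label{se:prelim}

We use the definitions of~\cite{BGLW,DG}.
The input $T$ is a rooted ordered tree with $n\ge2$ nodes, labeled from an alphabet $\Sigma$ of size $\sigma\ge2$.
A \emph{cluster} consists of a node $v$ and the subtrees of one or more consecutive children of $v$, possibly with all proper descendants of one node $u\ne v$ removed.
Its \emph{size} is its number of edges.

A \emph{top tree} $\TT$ is an ordered binary tree of clusters. Its leaves are the edges of $T$, its root is $T$, and each internal node is the union of its two children.
A leaf carries the labels of the two ends of its edge. An internal node carries one of five symbols saying how its children are glued together.
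Thus a cluster of size $s$ is the root of a subtree of $\TT$ with $2s-1$ nodes, and this subtree determines the cluster as a labeled ordered tree.
The \emph{top DAG} has one node for each distinct labeled subtree of $\TT$. Its out-degrees are at most two, so we measure its size in nodes.

The algorithm maintains a tree $\TF$, initially $T$, whose edges stand for the current clusters.
Two edges of $\TF$ are \emph{mergeable}
\begin{itemize}
\item horizontally, if they lead to consecutive siblings, at least one of which is a leaf;
\item vertically, if one enters a node and the other is the only edge leaving that node.
\end{itemize}
A merge puts a single edge in their place, by deleting the leaf or suppressing the shared node, and adds the union of the two clusters to $\TT$.
An iteration chooses the following disjoint pairs in the current $\TF$ and then merges all of them.

\paragraph{Horizontal pairs.}
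At a node with children $v_1,\dots,v_d$, $d\ge2$, the edges to $v_{2i-1}$ and $v_{2i}$ are paired whenever one of these children is a leaf.
If $d$ is odd, $v_d$ is a leaf and the edge to $v_{d-1}$ is still free, the last two edges are paired too.

\paragraph{Vertical pairs.}
Take any maximal downward path whose inner nodes have one child each. Only its top edge can be in a horizontal pair.
The free edges of the path are paired consecutively from the bottom, with at most one left over.

\medskip
In particular, an edge created by a horizontal merge is not merged again in the same iteration, as in~\cite[Figure~1 and Section~3]{DG}.
The algorithm stops when $\TF$ is a single edge.
Its choices depend only on the shape of $\TF$, and they are maximal in the following sense.

\begin{lemma}\label{le:maximal}
Of any two mergeable edges, at least one belongs to a chosen pair.
\end{lemma}
\begin{proof}
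Vertically mergeable edges lie on the same maximal path, where at most one edge is left over.
An edge to a leaf with siblings is left over only if it is the last edge at its node and its left neighbor is paired.
\end{proof}

\section{A lower bound for the original algorithm}\label{se:lower}

For trees $A$ and $B$, the \emph{fork} $Y(A,B)$ consists of a new edge whose lower end is identified with the roots of $A$ (on the left) and $B$ (on the right).
Let $P_j$ be the path with $4^j$ edges, rooted at one end.
The trees of \emph{rank} $j\ge0$ are
\begin{itemize}
\item the path $P_j$, and
\item if $j\ge1$, all forks $Y(A,B)$ where $A$ and $B$ have rank $j-1$.
\end{itemize}
The \emph{pieces} of such a tree are the paths and forks from which it is built: a path is its own only piece, and the pieces of $Y(A,B)$ are itself and the pieces of $A$ and $B$.

\begin{lemma}\label{le:pieces}
If $T$ has rank $h$, then every piece of $T$ is a node of the top tree built by the algorithm of Bille et al.
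\end{lemma}
\begin{proof}
We use induction on $h$. Pieces of rank $0$ are single edges, hence leaves of the top tree. So let $h\ge1$.

Leaves with a sibling occur exactly in the forks of rank $1$, and the non-root nodes with one child are exactly the inner nodes of the path pieces.
The first iteration therefore turns each fork of rank $1$ into a path with two edges, halves each piece $P_j$ with $j\ge1$, and changes nothing else.
The resulting paths all have even length, and no leaf has a sibling any more, so the second iteration just halves these paths.

Now each fork of rank $1$ has become $P_0$, and each piece $P_j$ with $j\ge1$ has become $P_{j-1}$.
Hence $\TF$ has rank $h-1$, and its pieces stand for the pieces of $T$ of positive rank.
By the induction hypothesis applied to $\TF$, each of them is a single edge at some point of the remaining run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
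Let $B_0=P_0$ and $B_{j+1}=Y(B_j,B_j)$. The tree $B_j$ has rank $j$ but only $2^{j+1}-1$ edges.
Fix $k\ge1$ and put $\ell=4^k$.
For a word $w\in\Sigma^\ell$, let $G_k(w)$ be the path $P_k$ with $w$ written on its non-root nodes, and let
\[
G_{j+1}(w)=Y(G_j(w),B_j)\qquad\text{for }k\le j<2k.
\]
All other nodes, here and below, get one fixed label.
The tree $G_j(w)$ has rank $j$ and $\ell+2^{j+1}-2^{k+1}<3\ell$ edges.
These trees are pairwise distinct, since the size determines $j$ and the labels then determine $w$.

Let $N$ be the largest power of two not exceeding $\sigma^\ell$.
Take the trees $G_{2k}(w)$ for $N$ different words and join them in pairs by forks, level by level, until a single tree $T$ remains. It has rank $2k+\log_2N$.
For each of the $N$ words, all of $G_k(w),\dots,G_{2k}(w)$ are pieces of $T$.
By Lemma~\ref{le:pieces}, the top DAG has at least $(k+1)N$ nodes.

The joining adds $N-1$ edges, so the number $n$ of nodes of $T$ satisfies
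\[
\sigma^\ell<2N\le n\le3\ell N\le\sigma^{2\ell},
\]
where the last step uses $3\ell\le2^\ell$. Thus $\ell\le\log_\sigma n\le2\ell$, and
\[
(k+1)N\ \ge\ \frac{n}{3\ell}\log_4(4\ell)\ \ge\ \frac{n}{6\log_\sigma n}\log_2\log_\sigma n. \qedhere
\]
\end{proof}

\section{An optimal bound for the slowed algorithm}\label{se:upper}

Put $\alpha=10/9$. Algorithm~\ref{alg:slow} is the modification proposed in~\cite{DG}.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\For{$t=1,2,\dots$, as long as $\TF$ has more than one edge}
  \State choose the horizontal and vertical pairs as in Section~\ref{se:prelim}
  \State \emph{reject} every pair containing a cluster of size greater than $\alpha^t$, and merge the others
\EndFor
\State \Return the top DAG of $\TT$
\end{algorithmic}
\caption{The slowed construction of Dudek and Gawrychowski.}
\label{alg:slow}
\end{algorithm}

Let $m_t$ be the number of edges of $\TF$ after iteration $t$, with $m_0=n-1$.

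\begin{lemma}\label{le:count}
Every iteration $t$ of Algorithm~\ref{alg:slow} satisfies $m_t\le8\,(m_{t-1}-m_t+2n/\alpha^t)$.
\end{lemma}
\begin{proof}
Consider $\TF$ after the iteration, and \emph{mark} the edges that were just created or that belong to a pair just rejected.
There are $m_{t-1}-m_t$ edges of the first kind.
There are at most $2n/\alpha^t$ of the second, because the rejected pairs cover disjoint sets of more than $\alpha^t$ edges of $T$ each.
We show that at least $m_t/8$ edges are marked. If $m_t=1$, the only edge is new, so assume $m_t\ge2$.

Two unmarked edges are never mergeable.
Indeed, they were not mergeable before the iteration, by Lemma~\ref{le:maximal}.
A merge cannot make two other edges mergeable: it leaves an edge in place of those it removes, so no other two edges become consecutive, and no other edge comes to end in a leaf or in an only child.

Call an edge \emph{low} if its lower end has at most one child.
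At most $m_t/2$ nodes have two or more children, so at least $m_t/2$ edges are low.
Every low edge is mergeable with some edge: with the edge below it if there is one, otherwise with an adjacent sibling edge if there is one, and otherwise with the edge above it, which exists as $m_t\ge2$.
So every low edge is marked or is mergeable with a marked edge.
But an edge is mergeable with at most three others: one below it, and either two beside it or one above it.
Hence each marked edge accounts for at most four low edges, and at least $m_t/8$ edges are marked.
\end{proof}

It remains to solve this recurrence and, as in~\cite{BGLW,DG}, to count the early and the late clusters separately.

\begin{theorem}[\cite{DG}]\label{thm:upper}
On every tree with $n\ge2$ nodes and labels from an alphabet of size $\sigma\ge2$, Algorithm~\ref{alg:slow} with $\alpha=10/9$ returns a top DAG of size $O(n/\log_\sigma n)$ and depth $O(\log n)$.
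\end{theorem}
\begin{proof}
In terms of $x_t=\alpha^tm_t/n$, Lemma~\ref{le:count} reads $x_t\le\frac{80}{81}x_{t-1}+\frac{16}{9}$.
Since $x_0<1$ and $\frac{80}{81}\cdot144+\frac{16}{9}=144$, throughout the run we have
\begin{equation}\label{eq:m}
m_t\le144\,n/\alpha^t.
\end{equation}
As $m_t\ge1$, there are $O(\log n)$ iterations, which bounds the depth.

Let $L=\log_\sigma n$. If $L<32$, it is enough that $\TT$ has fewer than $2n$ nodes.
Otherwise let $t\ge0$ be the largest integer with $\alpha^t\le L/32$, so that $\alpha^t=\Theta(L)$.

The single edges and the clusters created in the first $t$ iterations have size at most $2\alpha^t\le L/16$, so their subtrees in $\TT$ have at most $L/8$ nodes.
Such a subtree is determined by its labels in preorder, because a label tells whether its node is a leaf.
Padded with blanks, this sequence is a word of length $\lfloor L/8\rfloor$ over $\sigma^2+6\le\sigma^4$ symbols.
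These clusters therefore contribute at most $\sigma^{L/2}=\sqrt n$ nodes to the top DAG.

If the algorithm continues past iteration $t$, it performs $m_t-1$ more merges, which is $O(n/L)$ by~\eqref{eq:m}.
Since $L\le\log_2n$, the total is $\sqrt n+O(n/L)=O(n/\log_\sigma n)$.
\end{proof}

\end{document}
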